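\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\SAReg}{SA-Regret}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\title{Dual Adaptivity from a Conserved Total Weight:\\ A Short Proof of the Universal Adaptive Regret Bounds}
\author{Claude}
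\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yang, Wang, Jiang and Zhou showed that one online algorithm can have second-order regret bounds on every interval of rounds. Such an algorithm has small strongly adaptive regret for convex, exp-concave and strongly convex losses, without being told which kind it faces. We give a short, self-contained proof of these bounds, with a simpler algorithm and no larger constants. Following recent work on static regret, each expert proposes a learning rate and a decision together, as one point of a cone. The learner adds the proposals with multiplicative weights. The total weight is then conserved exactly, however the learning rates change, so no weight exceeds $2t$ after round $t$. Large regret on an expert's interval would push its weight above this limit. The argument needs neither a grid of learning rates nor the regret bound of any other algorithm, and it uses $O(\log t)$ experts in place of $O(\log^2 t)$. Small modifications give one projection per round or handle composite losses.
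\end{abstract}

\noindent\textbf{Keywords:} Online Convex Optimization, Adaptive Regret, Universal Algorithms, Second-order Bounds

\section{Introduction}

In round $t$ of online convex optimization (OCO), a learner commits to a point $\w_t$ of a convex set $\Omega\subseteq\R^d$, and then pays $f_t(\w_t)$ for a convex function $f_t$ chosen by the environment \citep{Zinkevich03}. Static regret compares the total payment with that of one fixed point. When the environment changes, it is more informative to make the comparison on every interval \citep{HS07,Daniely15}. This leads to the strongly adaptive regret
\[
\SAReg(T,\tau)=\max_{I\subseteq[T],\ |I|=\tau}\ \max_{\w\in\Omega}\ \sum_{t\in I}\bigl(f_t(\w_t)-f_t(\w)\bigr),
\]
where $I$ ranges over intervals.

\citet{Zhang25}, extending \citet{Zhang21}, proved that a single algorithm achieves
\[
O\bigl(\sqrt{\tau\log T}\bigr),\qquad O\Bigl(\frac d\alpha\log\tau\log T\Bigr),\qquad O\Bigl(\frac1\lambda\log\tau\log T\Bigr)
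\]
strongly adaptive regret for convex, $\alpha$-exp-concave and $\lambda$-strongly convex losses, respectively. It needs no information about the class or the modulus, and both may differ between intervals. They call this property \emph{dual adaptivity}. Their main result, Theorem~2, consists of three explicit bounds on the linearized regret of every interval, from which the rates follow. This paper gives a simpler proof of all these guarantees, including the constants.

\paragraph{The Argument.}
An expert proposes a learning rate $\eta$ and a decision $\bu$ in the form of a vector $(\eta,\eta\bu)$. This change of variables is taken from the static-regret algorithms of \citet{Asgari26} and \citet{Yang26}. After round $t$, the weight of the expert is multiplied by $1+\eta\langle\nabla f_t(\w_t),\w_t-\bu\rangle$. The learner chooses $\w_t$ so that the gains and losses of weight cancel, which bounds every weight from above. If the expert follows the leader, the logarithm of its weight is bounded from below by $\eta R-\eta^2V$, up to a logarithmic term. Here $R$ is the linearized regret since the expert was created, and $V$ is the second-order term. The lower bound holds for all small $\eta$ at once, so $\eta$ can be chosen at the end of the proof.

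\paragraph{Comparisons with Earlier Proofs.}
The simplest earlier proof that we know is that of \citet{Zhang21}. Ours dispenses with the following parts of the two earlier proofs.
\begin{itemize}
\item \textbf{The grid of learning rates.} Both proofs run a geometric grid of rates on each interval. They round the best rate to the grid, treat separately the case in which it is too large, and recombine the intervals by the Cauchy--Schwarz inequality. We add one inequality over the intervals and substitute a value of $\eta$.
\item \textbf{The imported regret bounds.} Both proofs rely on the analyses of a Newton-type expert and a gradient-type expert. Our experts all follow one rule, which is analyzed in full in Lemmas~\ref{lem:step} and~\ref{lem:sigma}.
\item \textbf{The self-tuning meta-algorithm.} \citet{Zhang25} extend Adapt-ML-Prod to sleeping experts and must control the drift of its potential as its learning rates change. Here a change of rate causes no drift, and the analysis of the meta-algorithm is the identity~\eqref{eq:conserve}.
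\end{itemize}
Like the earlier proofs, ours constructs an algorithm, and part of the simplification lies in the construction. We prove the guarantees for Algorithm~\ref{alg:main} and make no claim about the iterates of UMA2, the algorithm of \citet{Zhang25}. Both algorithms are given only the domain and the bounds $D$ and $G$ below, and both query one gradient per round.

\paragraph{Organization.}
Section~\ref{sec:related} describes earlier work and the ideas we take from it. Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:ext} gives two extensions. The proofs are in Section~\ref{sec:analysis}, where the main one occupies Sections~\ref{sec:pf-main}--\ref{sec:pf-sigma}. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Static Regret}
When the class of losses is known, the regret can be made $O(\sqrt T)$ for convex functions \citep{Zinkevich03}, and logarithmic for exp-concave or strongly convex functions \citep{HAK07}. MetaGrad \citep{MetaGrad} adapts to an unknown modulus of exp-concavity by running one expert per learning rate on a quadratic surrogate loss. Maler \citep{Maler} adds a second surrogate for strong convexity. We use these two surrogates. \citet{Zhang22} obtain universality differently, from the second-order bound of Adapt-ML-Prod \citep{Gaillard14}.

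Replacing a domain by the cone over it is familiar from approachability \citep{ABH11}; see also \citet{GKO26}. \citet{Asgari26} and \citet{Yang26} use the cone to learn the decision and the learning rate jointly. The former treats convex and strongly convex losses, and the latter covers exp-concave losses as well. Both concern static regret. Our analysis of a single expert is closest to that of \citet{Asgari26}, who compares the minimum of a quadratic over the cone with the logarithm of a wealth process, and obtains a dimension-free bound from two scalar statistics. We use both ideas. The determinant estimate in Lemma~\ref{lem:sigma} is classical \citep{AW01,HAK07}.

\subsection{Adaptive Regret}
Adaptive algorithms usually start experts at different times and combine them as sleeping experts \citep{Freund97}. For a known class of losses, the three rates above come from \citet{HS07}, \citet{Jun17} and \citet{Zhang18}. Our experts live on the compact geometric covering intervals of \citet{Zhang19}; related schedules appear in \citet{HS07}, \citet{Gyorgy12} and \citet{Daniely15}.

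\citet{Zhang21} first obtained dual adaptivity, by extending the tilted exponential weights of MetaGrad to sleeping experts. Their analysis already bounds the total weight by the number of experts created, with a fixed learning rate for each expert. Our weight update is that of Prod \citep{CMS07,Gaillard14}, except that each expert selects its own rate in every round, as a bettor selects a stake in \citet{CO18}. Our contribution is the combination: weights that are conserved under arbitrary changes of rate fit directly with leaders on the cone, and together they give the interval bounds.

\subsection{Online Composite Optimization}
Here every loss contains a fixed convex regularizer \citep{DS09}. \citet{Zhang24} give a universal algorithm for static regret, and \citet{Zhang25} give one for adaptive regret. Both use the optimistic meta-algorithm of \citet{Wei16} and solve a scalar fixed-point equation in each round. Section~\ref{sec:comp} borrows the idea of such an equation.

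\section{A Dual Adaptive Algorithm on the Cone}\label{sec:main}

\subsection{Preliminaries}
The domain $\Omega\subseteq\R^d$ is nonempty, closed and convex, and $\|\cdot\|$ is the Euclidean norm. The assumptions are those of \citet{Zhang25}.

\begin{ass}\label{ass:D}
$\|\bu-\w\|\le D$ for all $\bu,\w\in\Omega$.
\end{ass}
\begin{ass}\label{ass:G}
$\|\nabla f_t(\w)\|\le G$ for all $\w\in\Omega$ and all $t$.
\end{ass}

\begin{definition}\label{def:curv}
A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\Omega$. It is $\lambda$-strongly convex if
$f(\bu)-f(\w)\le\langle\nabla f(\bu),\bu-\w\rangle-\frac\lambda2\|\bu-\w\|^2$ for all $\bu,\w\in\Omega$.
\end{definition}

We quote one standard fact. It is used only to pass from linearized regret to regret.

\begin{lemma}[{\citealp[Lemma 3]{HAK07}}]\label{lem:exp}
Under Assumptions~\ref{ass:D} and~\ref{ass:G}, let $f_t$ be $\alpha$-exp-concave and let $\beta=\frac12\min\{\frac1{4GD},\alpha\}$. Then, for all $\bu,\w\in\Omega$,
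\[
f_t(\bu)-f_t(\w)\le\langle\nabla f_t(\bu),\bu-\w\rangle-\frac\beta2\langle\nabla f_t(\bu),\bu-\w\rangle^2 .
\]
\end{lemma}

Write $\g_t=\nabla f_t(\w_t)$. In the algorithms and their analysis, we move the origin into $\Omega$, and measure decisions in units of $D$ and losses in units of $GD$. Thus $D=G=1$ and $\|\w\|\le1$ on $\Omega$. The results are stated in the original units.

\subsection{The Algorithm}

\paragraph{The Cone.} The experts choose points $\z=(\eta,\bv)$ of the compact convex set
\[
\K=\bigl\{(\eta,\eta\bu):\ 0\le\eta\le\tfrac15,\ \bu\in\Omega\bigr\}\subseteq\R^{d+1}.
\]
Round $t$ determines a linear form $h_t$ and, for each of two types of expert, a quadratic form $Q_t$:
\begin{equation}\label{eq:forms}
h_t(\z)=\langle\g_t,\eta\w_t-\bv\rangle,\qquad
Q_t(\z)=\begin{cases}h_t(\z)^2&\text{(first type)},\\ \|\eta\w_t-\bv\|^2&\text{(second type)}.\end{cases}
\end{equation}
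The surrogate loss is $\ell_t=-h_t+Q_t$. For either type, the assumptions give
\begin{equation}\label{eq:range}
h_t^2\le Q_t\ \text{ on }\R^{d+1},\qquad Q_t\le\tfrac1{25}\ \text{ on }\K.
\end{equation}

\paragraph{Intervals.} Let $I_s$ be the interval that starts at $s$ and whose length is the largest power of two dividing $s$. In round $s$ we create one expert of each type, and both are active during $I_s$. Intervals of equal length are disjoint, so the set $\A_t$ of experts active in round $t$ has at most $2(\lfloor\log_2t\rfloor+1)$ members.

\paragraph{Expert-algorithm.} An expert $E$ created in round $s$ follows the regularized leader for its type of surrogate:
\begin{equation}\label{eq:leader}
\z_t^E=\argmin_{\z\in\K}L_{t-1}^E(\z),\qquad L_t^E(\z)=25\|\z\|^2+\sum_{i=s}^t\ell_i(\z).
\end{equation}

\paragraph{Meta-algorithm.} The expert starts with weight $x_s^E=1$. In round $t$ the learner computes
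\begin{equation}\label{eq:play}
(\bar\eta_t,\bar\bv_t)=\sum_{E\in\A_t}x_t^E\,\z_t^E,\qquad \w_t=\bar\bv_t/\bar\eta_t,
\end{equation}
with $\w_t=\mathbf 0$ if $\bar\eta_t=0$. After seeing $\g_t$, it updates each active weight by
\begin{equation}\label{eq:weight}
x_{t+1}^E=x_t^E\bigl(1+h_t(\z_t^E)\bigr).
\end{equation}
The weights stay positive by \eqref{eq:range}. Hence $\w_t$ is a convex combination of points of $\Omega$, and $\bar\bv_t=\bar\eta_t\w_t$ also when $\bar\eta_t=0$.

\begin{algorithm}[t]
\caption{Weighted leaders on the cone}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Create one expert of each type, with weight $1$ and lifetime $I_t$
\STATE Compute the proposal \eqref{eq:leader} of each active expert
\STATE Play $\w_t$ from \eqref{eq:play} and query $\g_t=\nabla f_t(\w_t)$
\STATE Update the active weights by \eqref{eq:weight}
\ENDFOR
\end{algorithmic}
\end{algorithm}

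\subsection{Theoretical Guarantee}
For an interval $I$ and a comparator $\w\in\Omega$, put
\[
R_I=\sum_{t\in I}\langle\g_t,\w_t-\w\rangle,\qquad
V_I=\sum_{t\in I}\langle\g_t,\w_t-\w\rangle^2,\qquad
\widehat V_I=G^2\sum_{t\in I}\|\w_t-\w\|^2 .
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:D} and~\ref{ass:G} hold. For an interval $I=[p,q]$, set
\[
n=q-p+1,\qquad m=\lceil\log_2(n+1)\rceil,\qquad C_k=2+\ln(2q)+\frac k2\ln\Bigl(1+\frac{2n}{25k}\Bigr).
\]
For every such $I$ and every $\w\in\Omega$, Algorithm~\ref{alg:main} satisfies
\begin{align}
R_I&\le 5GD\,mC_{d+1}+2\sqrt{mC_{d+1}V_I},\label{eq:main1}\\
R_I&\le 5GD\,mC_2+2\sqrt{mC_2\widehat V_I},\label{eq:main2}\\
R_I&\le 5GD\min\bigl\{mC_2,\,2\sqrt{C_2n}\bigr\}+9GD\sqrt{C_2n}.\label{eq:main3}
\end{align}
Consequently, according to the class of the losses on $I$,
\begin{equation}\label{eq:rates}
\sum_{t\in I}\bigl(f_t(\w_t)-f_t(\w)\bigr)\le
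\begin{cases}
19GD\sqrt{C_2n}&\text{(convex)},\\
(5GD+2/\beta)\,mC_{d+1}&\text{($\alpha$-exp-concave)},\\
(5GD+2G^2/\lambda)\,mC_2&\text{($\lambda$-strongly convex)}.
\end{cases}
\end{equation}
\end{thm}

Since $m=O(\log 2n)$ and $C_k=O(k\log 2q)$, the bounds \eqref{eq:rates} are the three rates of the introduction. Theorem~\ref{thm:main} also implies, term by term, the five explicit bounds of \citet[Theorem~2]{Zhang25}.

\begin{cor}\label{cor:source}
Let $b=2\lceil\log_2(n+1)\rceil$, $c=32\ln(2q)$, and
\begin{align*}
a&=\frac c4+\frac12+\frac d2\ln\Bigl(1+\frac{2n}{25d}\Bigr),&\kappa&=2GD(5a+2c),\\
\hat a&=\frac c4+1+\log n,&\hat\kappa&=2GD(5\hat a+2c).
\end{align*}
In the setting of Theorem~\ref{thm:main},
\[
R_I\le\kappa b+\frac32\sqrt{abV_I},\qquad
R_I\le\hat\kappa b+\frac32\sqrt{\hat ab\widehat V_I},\qquad
R_I\le\hat\kappa b+\frac{21}2GD\sqrt{\hat an}.
\]
The regret on $I$ is at most $\bigl(\frac9{8\beta}a+\kappa\bigr)b$ for $\alpha$-exp-concave losses, and at most $\bigl(\frac{9G^2}{8\lambda}\hat a+\hat\kappa\bigr)b$ for $\lambda$-strongly convex losses.
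\end{cor}

\paragraph{Remark 1} To obtain the factor $3/2$, \citet{Zhang25} take a grid point with $\eta\le\eta_*\le2\eta$ and bound $a/\eta$ by $a/(2\eta_*)$. The bound that follows from this choice is $2a/\eta_*$, which gives the factor $3$. Corollary~\ref{cor:source} shows that the stated factor is nevertheless attainable.

\section{Extensions}\label{sec:ext}
The proof of Theorem~\ref{thm:main} does not depend on this section. As is customary for projections, we assume throughout that minimization problems and scalar equations are solved exactly.

\subsection{One Projection per Round}\label{sec:proj}
Step \eqref{eq:leader} is a generalized projection onto $\K$, whereas the experts of UMA2 project onto $\Omega$. The guarantees do not depend on this stronger access to the domain. One Euclidean projection onto $\Omega$ per round suffices, which answers a question in the conclusion of \citet{Zhang25}. We use the gradient correction of \citet{Cutkosky20}, which \citet{Zhao22} and \citet{Yang24} used to save projections in related problems.

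Replace $\K$ by $\{(\eta,\bv):\|\bv\|\le\eta\le\frac1{10}\}$, which does not involve $\Omega$. Let $\y_t$ be the point produced by \eqref{eq:play}, and play its Euclidean projection $\w_t$ onto $\Omega$. With $\bn_t=\y_t-\w_t$, replace $\g_t$ in \eqref{eq:forms} by
\[
\tilde\g_t=\begin{cases}\g_t-\langle\g_t,\bn_t\rangle\,\bn_t/\|\bn_t\|^2&\text{if }\langle\g_t,\bn_t\rangle<0,\\ \g_t&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{thm:proj}
This variant satisfies Theorem~\ref{thm:main} with $10GD$ in place of $5GD$ and $29$ in place of $19$. It satisfies Corollary~\ref{cor:source} as stated.
\end{thm}

\subsection{Online Composite Optimization}\label{sec:comp}
Return to the original $\K$, and let the loss be $F_t=f_t+r$.

\begin{ass}\label{ass:r}
The regularizer $r:\Omega\to\R$ is known, convex, bounded and lower semicontinuous.
\end{ass}

For $\theta\in\R$, define $\psi_\theta(\eta,\eta\bu)=\eta\,(r(\bu)-\theta)$ on $\K$. This is the perspective of $r-\theta$, so it is convex and lower semicontinuous. In round $t$, each value of $\theta$ determines proposals and adjusted weights
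\[
\z_t^E=\argmin_{\K}\,\bigl(L_{t-1}^E+\psi_\theta\bigr),\qquad \tilde x_t^E=x_t^E\exp\bigl(-\psi_\theta(\z_t^E)\bigr).
\]
The learner selects a value $\theta=\theta_t\in[\min r,\sup r]$ for which
\begin{equation}\label{eq:root}
\sum_{E\in\A_t}\tilde x_t^E\,\psi_\theta(\z_t^E)=0 .
\end{equation}
It uses $\tilde x_t^E$ in place of $x_t^E$ in \eqref{eq:play} and \eqref{eq:weight}, and plays a minimizer of $r$ if $\bar\eta_t=0$. Finally, it sets $L_t^E=L_{t-1}^E+\psi_{\theta_t}+\ell_t$.

\begin{thm}\label{thm:comp}
Under Assumptions~\ref{ass:D}--\ref{ass:r}, a solution $\theta_t$ exists in every round. The bounds \eqref{eq:main1}--\eqref{eq:main3} hold with $R_I+\sum_{t\in I}(r(\w_t)-r(\w))$ on the left, and with the minimum in \eqref{eq:main3} replaced by $mC_2$. If the $f_t$ are exp-concave or strongly convex on $I$, the corresponding bound in \eqref{eq:rates} holds for the regret of $F_t$.
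\end{thm}

\paragraph{Remark 2} These bounds have the same orders as those of \citet[Theorem~5]{Zhang25}. No separate algorithm for static composite regret is needed.

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
Fix a type. Let $(k,U)=(d+1,V)$ for the first type and $(k,U)=(2,\widehat V)$ for the second. Consider the expert of this type created in round $s$, and omit the superscript $E$. Define the quadratic part of $L_t$, and the largest share of it that comes from round $t$, by
\[
A_t(\z)=25\|\z\|^2+\sum_{i=s}^tQ_i(\z),\qquad \sigma_t=\max_{\z\in\R^{d+1}\setminus\{\mathbf 0\}}\frac{Q_t(\z)}{A_t(\z)}.
\]
The following three lemmas hold for every $t\in I_s$.

\begin{lemma}\label{lem:weight}
$x_{t+1}\le2t$.
\end{lemma}

\begin{lemma}\label{lem:step}
$\min_\K L_t+\ln x_{t+1}\ \ge\ \min_\K L_{t-1}+\ln x_t-\sigma_t/2$.
\end{lemma}

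\begin{lemma}\label{lem:sigma}
$\sum_{i=s}^t\sigma_i\le k\ln\bigl(1+\frac{2(t-s+1)}{25k}\bigr)$.
\end{lemma}

Let $J=[s,t]$ be contained in both $I_s$ and $I$. Sum Lemma~\ref{lem:step} over $J$, starting from $\min_\K L_{s-1}=\ln x_s=0$. By Lemmas~\ref{lem:weight} and~\ref{lem:sigma}, this gives $\min_\K L_t\ge2-C_k$. On the other hand, $L_t(\eta,\eta\w)\le2-\eta R_J+\eta^2U_J$, because $25\|\z\|^2\le2$ on $\K$. Therefore
\begin{equation}\label{eq:key}
\eta R_J-\eta^2U_J\le C_k\qquad\text{for all }\eta\in[0,\tfrac15].
\end{equation}

Next we cut $I$ into such pieces. Put $s_1=p$ and $s_{j+1}=s_j+|I_{s_j}|$, and let $J_1,\dots,J_l$ be the nonempty sets $I_{s_j}\cap I$. Since $s_j$ is an odd multiple of $|I_{s_j}|$, the number $s_{j+1}$ is an even multiple of it, and so $|I_{s_{j+1}}|\ge2|I_{s_j}|$. Only the last piece can be truncated. Hence $n\ge(2^{l-1}-1)+1$, which gives $l\le m$, and
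\begin{equation}\label{eq:sqrt}
\sum_{j=1}^l\sqrt{|J_j|}\le\sqrt n+\sum_{i\ge0}\sqrt{2^{-i}n}=(3+\sqrt2)\sqrt n .
\end{equation}

Adding \eqref{eq:key} over the pieces gives $R_I\le mC_k/\eta+\eta U_I$ for all $\eta\in(0,\frac15]$. The choice $1/\eta=5+\sqrt{U_I/(mC_k)}$ yields
\[
R_I\le5mC_k+2\sqrt{mC_kU_I}.
\]
This is \eqref{eq:main1} for the first type and \eqref{eq:main2} for the second.

For \eqref{eq:main3}, tune $\eta$ in the same way on a single piece $J$. Since $\widehat V_J\le|J|$ and $R_J\le|J|$,
\[
R_J\le\min\{5C_2,|J|\}+2\sqrt{C_2|J|}\le\min\bigl\{5C_2,\sqrt{5C_2|J|}\bigr\}+2\sqrt{C_2|J|}.
\]
Add these bounds using \eqref{eq:sqrt}, and note that $\sqrt5(3+\sqrt2)<10$ and $2(3+\sqrt2)<9$.

Finally, by convexity, Lemma~\ref{lem:exp} and Definition~\ref{def:curv}, the regret in the three cases of \eqref{eq:rates} is at most $R_I$, $R_I-\frac\beta2V_I$ and $R_I-\frac\lambda{2G^2}\widehat V_I$. Apply \eqref{eq:main3}, \eqref{eq:main1} and \eqref{eq:main2}, respectively, and in the last two cases use $2\sqrt{BU}-\gamma U\le B/\gamma$. \qed

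\subsection{Proof of Lemma~\ref{lem:weight}}
Because $h_t$ is linear, the update \eqref{eq:weight} changes the total weight by
\begin{equation}\label{eq:conserve}
\sum_{E\in\A_t}x_t^E\,h_t(\z_t^E)=\langle\g_t,\bar\eta_t\w_t-\bar\bv_t\rangle=0 .
\end{equation}
Let expired experts keep their last weights. After round $t$, the $2t$ experts created so far then have positive weights that sum to $2t$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
Let $\z_t+\bd$ be any point of $\K$. Since $\z_t$ minimizes $L_{t-1}$ over the convex set $\K$,
\begin{equation}\label{eq:growth}
L_{t-1}(\z_t+\bd)\ge\min_\K L_{t-1}+A_{t-1}(\bd).
\end{equation}
By \eqref{eq:range} and the Cauchy--Schwarz inequality for $Q_t$,
\[
\ell_t(\z_t+\bd)\ge\ell_t(\z_t)-\bigl(1+\tfrac25\bigr)\sqrt{Q_t(\bd)}+Q_t(\bd).
\]
Add the two inequalities, and use $A_{t-1}+Q_t=A_t$ and $Q_t\le\sigma_tA_t$:
\[
L_t(\z_t+\bd)-\min_\K L_{t-1}-\ell_t(\z_t)\ \ge\ A_t(\bd)-\tfrac75\sqrt{\sigma_tA_t(\bd)}\ \ge\ -\tfrac{49}{100}\,\sigma_t .
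\]
It remains to note that $y=h_t(\z_t)$ satisfies $|y|\le\frac15$, so that
\[
\ell_t(\z_t)\ge-y+y^2\ge-\ln(1+y)=\ln x_t-\ln x_{t+1}. \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:sigma}}\label{sec:pf-sigma}
In both cases we telescope, using $1-1/y\le\ln y$.

For the first type, $h_t(\z)=\langle\ba_t,\z\rangle$ with $\ba_t=(\langle\g_t,\w_t\rangle,-\g_t)$ and $\|\ba_t\|^2\le2$. The matrix of $A_t$ is $H_t=H_{t-1}+\ba_t\ba_t^\top$, so
\[
\sigma_t=\ba_t^\top H_t^{-1}\ba_t=1-\frac{\det H_{t-1}}{\det H_t}\le\ln\frac{\det H_t}{\det H_{t-1}} .
\]
The sum is therefore at most $\ln\det(H_t/25)$. The $k=d+1$ eigenvalues of $H_t/25$ add up to at most $k+\frac2{25}(t-s+1)$, and the AM--GM inequality gives the claim.

For the second type, let $N_t=25+(t-s+1)$ and $\bmu_t=\frac1{N_t}\sum_{i=s}^t\w_i$. Completing the square in $\bv$ gives
\[
A_t(\eta,\bv)=S_t\,\eta^2+N_t\|\bv-\eta\bmu_t\|^2,\qquad\text{where } S_t=A_t(1,\bmu_t)=\min_{\bv}A_t(1,\bv).
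\]
Here $S_t=A_{t-1}(1,\bmu_t)+\|\w_t-\bmu_t\|^2\ge S_{t-1}+\|\w_t-\bmu_t\|^2$. Write $\eta\w_t-\bv=\eta(\w_t-\bmu_t)-(\bv-\eta\bmu_t)$. The triangle and Cauchy--Schwarz inequalities then give
\[
\sigma_t\le\frac{\|\w_t-\bmu_t\|^2}{S_t}+\frac1{N_t}\le\ln\frac{S_t}{S_{t-1}}+\ln\frac{N_t}{N_{t-1}} .
\]
Since $S_{s-1}=N_{s-1}=25$ and $S_t\le A_t(1,\mathbf 0)\le N_t$, the sum is at most $2\ln(N_t/25)$. This is the claim for $k=2$. \qed

\subsection{Proof of Corollary~\ref{cor:source}}
Since $1+n/25\le2q$, we have $C_2\le2+2\ln(2q)\le c/4\le\hat a$. Also $C_{d+1}\le C_2+\frac d2\ln(1+\frac{2n}{25d})\le a$. Substitute these estimates and $m=b/2$ into Theorem~\ref{thm:main}. The five bounds follow from $\sqrt2\le\frac32$, $9\le\frac{21}2$, $\kappa\ge10GDa$ and $\hat\kappa\ge10GD\hat a$. \qed

\subsection{Proof of Theorem~\ref{thm:proj}}
By construction, $\|\tilde\g_t\|\le1$ and $\langle\tilde\g_t,\bn_t\rangle\ge0$. On the new set $\K$ we have $\|\eta\w_t-\bv\|\le2\eta\le\frac15$, so \eqref{eq:range} still holds. The change of total weight in \eqref{eq:conserve} becomes $-\bar\eta_t\langle\tilde\g_t,\bn_t\rangle\le0$. Thus Lemmas~\ref{lem:weight}--\ref{lem:sigma} hold as before. They give \eqref{eq:key} for $\eta\le\frac1{10}$, with $\tilde\g_t$ in place of $\g_t$.

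For $\w\in\Omega$, the projection satisfies $\langle\bn_t,\w_t-\w\rangle\ge0$. Hence
\[
\eta\langle\g_t,\w_t-\w\rangle\le\eta\langle\tilde\g_t,\w_t-\w\rangle\le\tfrac1{10}.
\]
Both $y$ and $y-y^2$ increase for $y\le\frac12$, so \eqref{eq:key} holds with $\g_t$ for both types. Now finish as in Section~\ref{sec:pf-main}, with $10$ in place of $5$ in the choice of $1/\eta$. The proof of Corollary~\ref{cor:source} is unchanged, since $10GD\,m=5GD\,b$. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}
The objective $L_{t-1}^E+\psi_\theta$ is strongly convex, and $\theta$ enters only through the linear term $-\theta\eta$. So its minimizer and its minimum value are continuous in $\theta$. The objective is a positive multiple of $\psi_0$ plus a polynomial in $(\z,\theta)$, and hence $\psi_\theta(\z_t^E)$ is continuous in $\theta$ too. The left side of \eqref{eq:root} is thus continuous. It is nonnegative at $\theta=\min r$ and nonpositive at $\theta=\sup r$, so $\theta_t$ exists.

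Write $\psi=\psi_{\theta_t}$. By \eqref{eq:conserve}, \eqref{eq:root} and $1+y\le e^y$, the sums over $\A_t$ satisfy
\[
\sum x_{t+1}^E=\sum\tilde x_t^E=\sum\tilde x_t^E\bigl(1+\psi(\z_t^E)\bigr)\le\sum x_t^E ,
\]
so Lemma~\ref{lem:weight} holds. The function $L_{t-1}+\psi$ is $A_{t-1}$ plus a convex function, and $\z_t$ minimizes it. Hence \eqref{eq:growth} becomes
\[
(L_{t-1}+\psi)(\z_t+\bd)\ge\min_\K L_{t-1}+\psi(\z_t)+A_{t-1}(\bd).
\]
The new term $\psi(\z_t)$ equals $\ln x_t-\ln\tilde x_t$, so Lemma~\ref{lem:step} holds as well. Lemma~\ref{lem:sigma} is unaffected.

Finally, $r(\w_t)\le\theta_t$. If $\bar\eta_t>0$, this follows from \eqref{eq:root} and Jensen's inequality; otherwise $\w_t$ minimizes $r$. Therefore $\psi(\eta,\eta\w)\le-\eta\,(r(\w_t)-r(\w))$, and \eqref{eq:key} holds with $R_J+\sum_{t\in J}(r(\w_t)-r(\w))$ in place of $R_J$. The rest of Section~\ref{sec:pf-main} applies, except for the estimate $R_J\le|J|$. That estimate was used only for the second entry of the minimum in \eqref{eq:main3} and the resulting convex case of \eqref{eq:rates}. \qed

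\section{Conclusion and Future Work}\label{sec:conclusion}
Dual adaptivity follows from two bounds on the weight of an expert. Conservation of the total weight gives the upper bound, and following the leader on the cone gives the lower bound. The same two bounds cover the variant with one projection per round and the composite setting.

The factor $m$ in Theorem~\ref{thm:main} arises only because experts expire. If all $2t$ experts stay active, then $I$ is a single piece and the proof gives $m=1$. We do not know whether this is possible with polylogarithmically many experts. It would also be useful to remove the need to know $G$ and $D$, as \citet{Yang26} do for static regret, while keeping the proof short.

\end{document}
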